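# A Short Proof of the Description of the Pareto-solutions for the Planar Multi-Criteria Regret Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many decision makers, each with finitely many weight scenarios, place one facility anywhere in the plane. Each judges a location by its maximum regret for the squared Euclidean minisum objective. Fernández, Nickel, Puerto and Rodríguez-Chía showed that the bicriteria Pareto sets are polygonal chains, that the Pareto set of three criteria is the region enclosed by their chains, and that these regions make up the whole Pareto set. This paper gives a short self-contained proof of all three statements. The last two follow from one observation: once the plane is cut along a ray, the directions in which a criterion improves form an interval, provided the cut is not one of them. Neither the planar Helly theorem, nor tangent cones, nor a connectedness theorem for Pareto sets is needed.

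KEY WORDS: multi-criteria location; minmax regret; Pareto set; level sets

## 1. INTRODUCTION

A facility usually has to be located before its demand is known. The minmax regret criterion deals with this by comparing a location, scenario by scenario, with the best location in hindsight. When several decision makers have their own lists of scenarios there are several such criteria, and the natural compromises are the Pareto-optimal locations.

Fernández *et al.* (2001) described these locations for the unconstrained planar problem with squared Euclidean distances and $Q$ finite scenario sets. Their description has three parts.

1. The Pareto set of two criteria is a polygonal chain on certain bisectors and segments, joining the two individual optima (their Lemmas 4.1 and 4.2).
2. The Pareto set of $Q$ criteria is the union of the Pareto sets of the triples of criteria (their Theorem 5.1).
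3. The Pareto set of three criteria is the region enclosed by the three bicriteria chains (their Proposition 5.1).

Their proof of the first part rests on a projection theorem of Carrizosa *et al.* (1993) and on the connectedness theorem of Warburton (1983). The second is an application of Helly's theorem in the plane (see also Ehrgott and Nickel, 2002). Most of the work lies in the third, which takes three lemmas, a four-case analysis of tangent cones, an argument with separating curves, and Warburton's theorem again.

Related planar descriptions were obtained by Rodríguez-Chía and Puerto (2002), Nickel *et al.* (2005) and Puerto and Rodríguez-Chía (2008). The work closest to the present proof is older. Ward (1989) showed, for convex objectives in $\mathbb R^n$, that solutions on the boundary of the efficient set are efficient for at most $n$ objectives. Malivert and Boissard (1994) and Plastria (2020) treated generalized convex objectives, and recovered a bounded weakly efficient set from these subproblems by means of half-lines. The plan of locating the boundary and escaping from dominated points along rays belongs to this line of work. To our knowledge, its proofs rely on theorems of Helly or Carathéodory type in the dimension of the decision space. Our account of the papers in this paragraph rests on abstracts and recollection, so the step-by-step comparison is with Fernández *et al.* only.

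The contribution of this paper is the proof. Parts 2 and 3 are both reduced to the fact that finitely many pairwise intersecting *intervals* have a common point (Lemma 5.1). Viewing convex sets from a point as arcs of a circle is a classical device in the study of transversals (see Horn, 1949; Hadwiger *et al.*, 1964). What makes it effective here is that at every boundary point of the Pareto set there is a ray along which no criterion improves, and cutting along this ray turns the arcs into intervals. The argument handles all $Q$ at once and does not use the structure of the chains.

Section 2 presents the model, and Section 3 records the properties of a single criterion. Section 4 proves part 1, Section 5 proves parts 2 and 3, and Section 6 concludes. Beyond elementary facts on convexity and continuity, we quote only the separation of two convex sets by a line. It is used once, in the supplementary Proposition 5.1.

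## 2. THE MODEL

Let $A\subset\mathbb R^2$ be a finite or denumerable set of existing facilities, and let $\|\cdot\|$ be the Euclidean norm. A scenario is a family $w=(w_a)_{a\in A}$ of non-negative weights with sum 1. We require $\sum_a w_a\|a\|^2<\infty$, since otherwise the regret is undefined. Put

$$f_w(x):=\sum_{a\in A}w_a\|x-a\|^2,\qquad x(w):=\sum_{a\in A}w_a\,a .$$

Decision maker $i\in\{1,\dots,Q\}$ has a finite non-empty set $W^i$ of scenarios and wishes to minimize, over $x\in\mathbb R^2$, the maximum regret

$$R_i(x):=\max_{w\in W^i}\Big[f_w(x)-\min_{y\in\mathbb R^2} f_w(y)\Big].$$

The following reformulation is that of Fernández *et al.* (2001).

**Lemma 2.1**
With $P_i:=\{x(w):w\in W^i\}$, one has $R_i(x)=\max_{p\in P_i}\|x-p\|^2$.

*Proof*
Write $x-a=(x-x(w))+(x(w)-a)$ and expand the squares. The mixed terms cancel because $\sum_a w_a(x(w)-a)=0$. Hence $f_w(x)=\|x-x(w)\|^2+f_w(x(w))$. □

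## 3. THE SINGLE OBJECTIVE PROBLEM

By Lemma 2.1, $R_i$ is continuous and strictly convex, and its sublevel sets are compact. It therefore has a unique minimizer $c_i$. The locations which decision maker $i$ strictly prefers to $x$ form the set

$$L_i(x):=\{y\in\mathbb R^2:R_i(y)<R_i(x)\}.$$

This set is open and convex, and it does not contain $x$.

A *ray from $x$* is a set $\{x+tu:t\geq0\}$ with $\|u\|=1$. We write $(x,y]$ for the segment $[x,y]$ without the point $x$.

**Lemma 3.1**
Let $y\in L_i(x)$. Then

(a) $(x,y]\subset L_i(x)$;

(b) the ray from $x$ in the direction of $x-y$ misses $L_i(x)$.

*Proof*
(a) For $0<t\leq1$ we have $R_i((1-t)x+ty)\leq(1-t)R_i(x)+tR_i(y)<R_i(x)$.

(b) Otherwise $x$ would lie between two points of the convex set $L_i(x)$, which does not contain it. □

## 4. THE BICRITERIA PROBLEM

We introduce the solution concept for an arbitrary non-empty set $I\subset\{1,\dots,Q\}$ of criteria. In the level set form of Hamacher and Nickel (1996), the set of weak Pareto solutions is

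$$E_I:=\Big\{x\in\mathbb R^2:\bigcap_{i\in I}L_i(x)=\emptyset\Big\}.$$

Clearly $E_I\subset E_J$ whenever $I\subset J$. We abbreviate $E_{\{i,j\}}$ and $E_{\{i,j,k\}}$ to $E_{ij}$ and $E_{ijk}$, where indices may coincide.

**Lemma 4.1**

(a) If $x\in E_I$ and $R_i(y)\leq R_i(x)$ for all $i\in I$, then $y=x$. In particular, $E_I$ is also the set of Pareto solutions.

(b) $E_I$ is compact.

*Proof*
(a) If $y\neq x$, strict convexity puts $(x+y)/2$ in $L_i(x)$ for every $i\in I$.

(b) The finitely many inequalities $R_i(y)<R_i(x)$, $i\in I$, persist under small changes of $x$, so the complement of $E_I$ is open. Each $x\in E_I$ satisfies $R_i(x)\leq R_i(0)$ for some $i\in I$, so $E_I$ is bounded. □

Consider now the criteria 1 and 2. Let $\mathcal{BI}_i$ be the union of the perpendicular bisectors of pairs of distinct points of $P_i$. Let $\mathcal{SEG}$ be the union of the segments $[p_1,p_2]$ with $p_1\in P_1$ and $p_2\in P_2$.

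**Theorem 4.1**
$E_{12}$ is a simple polygonal chain from $c_1$ to $c_2$, reduced to a point if $c_1=c_2$. It is contained in $\mathcal{BI}_1\cup\mathcal{BI}_2\cup\mathcal{SEG}$.

*Proof*
Let $x\notin\mathcal{BI}_1\cup\mathcal{BI}_2\cup\mathcal{SEG}$. For $i=1,2$ a unique point $p_i\in P_i$ is farthest from $x$, so $R_i=\|\cdot-p_i\|^2$ near $x$. Since $x\notin[p_1,p_2]$, the unit vectors $u_1,u_2$ pointing from $x$ to $p_1,p_2$ are defined and not opposite. Thus $\langle u_1+u_2,u_i\rangle=1+\langle u_1,u_2\rangle>0$, and a short step in the direction $u_1+u_2$ improves both criteria. Hence $x\notin E_{12}$, which proves the inclusion.

Next we show that $R_1$ maps $E_{12}$ bijectively onto $T:=[R_1(c_1),R_1(c_2)]$. Its values lie in $T$, by Lemma 4.1(a) with $y=c_2$. It is injective by the same lemma, because of two points with equal $R_1$ one is at least as good as the other in both criteria. Given $r\in T$, let $x$ minimize $R_2$ on the non-empty compact set $\{R_1\leq r\}$. Then $x\in E_{12}$. If $R_1(x)<r$, then $x$ is a local minimizer of the convex function $R_2$, so $x=c_2$, contrary to $r\leq R_1(c_2)$. Hence $R_1(x)=r$.

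Since $E_{12}$ is compact, the inverse map $T\to E_{12}$ is continuous. It is an injective path from $c_1$ to $c_2$ within finitely many lines, so it visits their crossing points only finitely often. These visits cut the path into finitely many pieces. Each piece stays on one line and is therefore a segment. □

## 5. THE MULTI-CRITERIA PROBLEM

Write $E:=E_{\{1,\dots,Q\}}$ for the Pareto set of all the criteria. Both theorems of this section come from the next lemma.

**Lemma 5.1**
Let $x\in\mathbb R^2$, and let $C_1,\dots,C_Q\subset\mathbb R^2$ be convex sets such that

(i) $(x,y]\subset C_j$ whenever $y\in C_j$;

(ii) some ray from $x$ misses every $C_j$;

(iii) $C_j\cap C_k\neq\emptyset$ for all $j,k$.

Then $C_1\cap\dots\cap C_Q\neq\emptyset$.

*Proof*
Off the ray in (ii), the polar angle $\theta\in(0,2\pi)$ about $x$, measured from that ray, is continuous. So the sets $\theta(C_j)$ are intervals. They meet pairwise by (iii), and hence have a common point. (Choose $t_{jk}=t_{kj}\in\theta(C_j)\cap\theta(C_k)$. Then $\max_j\min_k t_{jk}$ lies between $\min_k t_{ik}$ and $\max_k t_{ik}$ for every $i$.)

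The ray from $x$ with this angle contains a point $y_j\in C_j$ for each $j$. By (i), the one nearest to $x$ belongs to all the sets. □

By Lemma 3.1(a), condition (i) holds for the sets $L_j(x)$ and for their intersections. To apply the lemma we therefore only need to find a ray. We begin with the reduction to three criteria, in which one criterion may even be kept fixed.

**Theorem 5.1**

$$E=\bigcup_{i,j,k}E_{ijk}=\bigcup_{j,k}E_{1jk}.$$

*Proof*
Every $E_{ijk}$ is contained in $E$. Suppose that $x$ lies in no $E_{1jk}$. Then the sets $C_j:=L_1(x)\cap L_j(x)$ meet pairwise. In particular $L_1(x)\neq\emptyset$, so by Lemma 3.1(b) some ray from $x$ misses $L_1(x)$, and hence every $C_j$. By Lemma 5.1 the sets $C_j$ have a common point, that is, $x\notin E$. □

For $Q\geq3$ it suffices to take $1<j<k$, since $E_I$ grows with $I$. Fixing a criterion is the analogue of prescribing one vertex in a well-known variant of Carathéodory's theorem.

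We now recover $E$ from the union of the bicriteria chains,

$$B:=\bigcup_{j,k}E_{jk}\subset E .$$

The enclosed region is understood as in Remark 5.1 of Fernández *et al.* (2001).

**Definition 5.1**
A point $x$ belongs to $\operatorname{encl}(B)$ if every continuous curve $z:[0,\infty)\to\mathbb R^2$ with $z(0)=x$ and $\lim_{t\to\infty}\|z(t)\|=\infty$ meets $B$.

**Theorem 5.2**
For every $Q$, one has $\partial E\subset B$ and $E=\operatorname{encl}(B)$.

*Proof*
Let $x\notin E$, and take $y\in\bigcap_iL_i(x)$. By Lemma 3.1(b), the unit vector $u$ in the direction of $x-y$ satisfies

$$R_i(x+tu)\geq R_i(x)\qquad\text{for all } t\geq0\text{ and all } i. \tag{1}$$

So $y$ is strictly better in all criteria than every point of this ray. The ray therefore misses $E\supset B$, and $x\notin\operatorname{encl}(B)$.

Let $x\in\partial E$. Take points $x_n\notin E$ tending to $x$, with unit vectors $u_n$ satisfying (1) at $x_n$. A subsequence of $(u_n)$ converges to a unit vector $u$, which by continuity satisfies (1) at $x$. Thus a ray from $x$ misses every $L_i(x)$. These sets have no common point, because $E$ is closed and so contains $x$. By Lemma 5.1, $L_j(x)\cap L_k(x)=\emptyset$ for some $j,k$. Hence $x\in B$.

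Finally, $E$ is bounded, so every curve from a point of $E$ to infinity meets $\partial E\subset B$. Hence $E\subset\operatorname{encl}(B)$. □

Applying Theorem 5.2 to each triple of criteria and inserting the result in Theorem 5.1 gives the description we set out to prove:

$$E_{ijk}=\operatorname{encl}(E_{ij}\cup E_{ik}\cup E_{jk}),\qquad E=\bigcup_{i,j,k}\operatorname{encl}(E_{ij}\cup E_{ik}\cup E_{jk}).$$

Fernández *et al.* also speak of the three chains as the boundary of the enclosed region. This is literally true: no part of a chain lies in the interior.

**Proposition 5.1**
If $Q=3$, then $\partial E=B$.

*Proof*
By Theorem 5.2 and symmetry, it suffices to show that each $x\in E_{12}$ lies in $\partial E$.

Some line $\ell$ through $x$ misses $L_1(x)$ and $L_2(x)$. This is trivial if both sets are empty. Otherwise replace an empty one, if there is one, by $\{x\}$. Two disjoint non-empty convex sets in the plane lie in opposite closed half-planes of some line (Rockafellar, 1970, Theorem 11.3), which we take as $\ell$. Both of our sets have $x$ in their closure, by Lemma 3.1(a), so $x\in\ell$. Being open, $L_1(x)$ and $L_2(x)$ miss $\ell$.

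The convex set $L_3(x)$ does not contain $x$, so it misses one of the two rays from $x$ in $\ell$. Every point $z\neq x$ of that ray has $R_i(x)\leq R_i(z)$ for $i=1,2,3$, and so $z\notin E$ by Lemma 4.1(a). Hence $x\in\partial E$. □

**Example 5.1**
Take four decision makers with one scenario each, so that $P_i=\{p_i\}$, and let $p_1,\dots,p_4$ be the corners of a square. By Theorem 4.1, $E_{jk}=[p_j,p_k]$, so $B$ consists of the sides and the diagonals. By Theorem 5.2, $E$ is the full square, and Theorem 5.1 covers it by the triangles with vertex $p_1$. The diagonals show that Proposition 5.1 does not extend to $Q=4$.

**Remark 5.1**
The proofs of Theorems 5.1 and 5.2 use only Lemmas 3.1, 4.1(b) and 5.1, none of which needs strict convexity. Both theorems therefore hold for the weak Pareto sets of any finitely many convex functions $\mathbb R^2\to\mathbb R$ with bounded sublevel sets.

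## 6. CONCLUSIONS

For the unconstrained planar regret location problem, the reduction to three criteria and the enclosure by bicriteria chains follow from the same lemma on intervals. They differ in the ray along which the plane is cut. For the reduction, the ray avoids the improvements of one criterion. For the enclosure, it is a limit of rays of dominated points. The argument depends on directions being described by a single angle, so it does not replace the higher-dimensional results cited in the introduction.
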